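# The Cost of Single-Machine Weights in Distributed Focused Model Selection and Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** The distributed focused information criterion (DFIC) and distributed focused frequentist model averaging (DFFMA) fit each candidate model on $K$ machines, but estimate its bias from the design of one machine. This article determines what the shortcut costs outside the local asymptotic framework, for a linear focus in linear regression of fixed dimension. Suppose that the errors are homoscedastic and the submodels have fixed nonzero biases. Under nondegeneracy conditions, DFFMA retains the pooled rate if and only if all these biases have the same sign. Otherwise, for nested candidates, it converges at the single-machine rate and the coverage of its confidence interval tends to zero. For Gaussian data, a generic focus and polynomially many machines, we find the order of the worst-case risk over bounded coefficients for every candidate family. Relative to pooled least squares it is $1$ or $\sqrt K$ for selection, but $K$ for averaging over three or more models. Finally, we give two corrected estimators with the same local limit as DFFMA, one of which requires no submodel to be transmitted. Their asymptotic risk is at most $11/8$ times that of the full model, uniformly in the coefficients, for any candidate family and with heteroscedasticity allowed.

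*Key words and phrases:* Distributed data; Focused information criterion; Frequentist model averaging; Worst-case risk.

## 1. Introduction

The focused information criterion (Claeskens and Hjort, 2003) selects the model with the smallest estimated mean squared error for one parameter of interest. Plug-in averaging (Liu, 2015) minimizes a similar estimate over convex combinations of models. Both are derived in the local framework of Hjort and Claeskens (2003), where the doubtful coefficients are of order $N^{-1/2}$; see Claeskens and Hjort (2026) for a review.

For data stored on $K$ machines of $n=N/K$ observations each, Zhang et al. (2023) and Xia et al. (2025) studied Mallows-type averaging. Zhang, Chen and Xing (2025), henceforth ZCX, developed the focused versions DFIC and DFFMA. They fit every candidate on all machines, for instance by the iterations of Jordan et al. (2019) or Shamir et al. (2014). To save communication, they take the matrices in the criterion from the first machine alone, and they show that the local limit theory is unaffected.

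Those matrices estimate biases as well as variances. A bias is therefore measured with error of order $n^{-1/2}$ and then compared with a standard error of order $N^{-1/2}$. The local framework conceals this mismatch, although it is in massive data that coefficients much larger than $N^{-1/2}$ are to be expected. We ask what single-machine weights cost, and whether the cost can be avoided without more communication. The answer has four parts, all for a linear focus and fixed dimension.

Firstly, we show that DFFMA can lose the whole benefit of pooling on an open set of fixed coefficients, where DFIC is efficient (Theorem 1). Secondly, for Gaussian data and a generic focus, we classify all candidate families by the order of the worst-case risk (Theorem 2). Averaging is usually viewed as insurance against selection, but here it is worse by a factor of order at least $\sqrt K$ once there are three candidates. Thirdly, for Gaussian data, we show that a different criterion with the same inputs cannot safely keep weight on misspecified models (Theorem 3). Fourthly, we remove the loss by using the same discrepancies in the criterion and in the estimator, and prove risk bounds whose constants do not involve the candidate family (Theorems 4 and 5).

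These results do not contradict ZCX, whose mean squared error bound assumes that $\sqrt N\gamma$ is bounded and grows with that bound and with the number of models. Unbounded risk is familiar for consistent model selection (Leeb and Pötscher, 2008), but the cause here is different, since the same averaging rule has bounded risk on pooled data. The closest work on the positive side is Oberst et al. (2022), who bound the worst-case risk of the plug-in combination of two estimators. Our inequality (4.1) extends their idea to many models and by itself gives the constant $9/4$. A new slope inequality reduces this to $11/8$ in the normal limit.

Section 2 describes the framework. Section 3 studies DFIC and DFFMA, Section 4 the corrected estimators, and Section 5 an example. Section 6 concludes, and all proofs are in the Supplementary Material that follows it.

## 2. Model framework and estimators

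### 2.1 The statistical model

We observe $N=Kn$ independent copies of $(y,h)$, with
$$y=h^{\mathrm T}\theta+\varepsilon,\qquad h=(x^{\mathrm T},z^{\mathrm T})^{\mathrm T}\in\mathbb R^d,\qquad \theta=(\beta^{\mathrm T},\gamma^{\mathrm T})^{\mathrm T}.$$
The focus is $\mu=c^{\mathrm T}\theta$, where $c=(c_x^{\mathrm T},c_z^{\mathrm T})^{\mathrm T}\ne0$. There are $M\ge2$ distinct candidate models, each containing the core covariates $x$ and a subset of $z$. Model $M$ is the full model, and the others are called submodels. Both $d$ and $M$ are fixed.

Let $S_m$ be the matrix whose columns select the covariates of model $m$. For a positive definite $A$ and $t\in\mathbb R^d$, put
$$P_m(A)=S_m(S_m^{\mathrm T}AS_m)^{-1}S_m^{\mathrm T},\qquad B_m(A,t)=c^{\mathrm T}\{P_m(A)A-I\}t .$$
The form $B_m(A,t)$ is linear in $t$ and involves only the coordinates omitted by model $m$. In particular $B_M=0$.

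Write $Q=E(hh^{\mathrm T})$, $\Omega=E(\varepsilon^2hh^{\mathrm T})$ and $P_m=P_m(Q)$. The asymptotic bias of model $m$ is $b_m=B_m(Q,\theta)$. Let $V$ be the $M\times M$ matrix with $V_{ml}=c^{\mathrm T}P_m\Omega P_lc$. Then $v^2=V_{MM}$ is the asymptotic variance of the full-model estimator.

### 2.2 The DFIC and DFFMA estimators

Let $\hat Q$ and $\hat Q_1$ be the sample versions of $Q$ from all machines and from the first machine. We take the candidate fits to be the pooled least squares fits, which are the targets of the distributed iterations. Thus no loss below is due to early stopping. Denote by $\hat\theta$ the full-model fit and by $\hat\mu_m$ the estimate of $\mu$ in model $m$.

Let $\hat\Omega_1$ be the average of $(y_i-h_i^{\mathrm T}\hat\theta)^2h_ih_i^{\mathrm T}$ over the first machine. Define $\hat V$ by substituting $(\hat Q_1,\hat\Omega_1)$ in $V$, and put $\hat v^2=\hat V_{MM}$. The pooled and the local discrepancies are
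$$D^{P}_m=\sqrt N(\hat\mu_m-\hat\mu_M)=\sqrt N B_m(\hat Q,\hat\theta),\qquad D^{L}_m=\sqrt N B_m(\hat Q_1,\hat\theta).$$
In the notation of ZCX, $D^L_m=\hat{\boldsymbol\mu}_{\boldsymbol\theta}^{\mathrm T}\hat{\mathbf C}_{(m)}\hat{\boldsymbol\delta}$, with $\hat{\boldsymbol\delta}=\sqrt N\hat\gamma$.

Let $\mathcal W$ be the unit simplex in $\mathbb R^M$, and $e_M$ its last vertex. For $D\in\mathbb R^M$ with $D_M=0$ and a positive semidefinite $V$, define
$$w(D,V)\in\mathop{\arg\min}_{w\in\mathcal W}\{(w^{\mathrm T}D)^2+w^{\mathrm T}Vw\},\qquad \rho(D,V)=w(D,V)^{\mathrm T}D .$$
Any measurable minimizer may be used, and $\rho$ does not depend on the choice (Lemma 1).

The DFFMA estimator is $\hat\mu_A=\sum_m\hat w_m\hat\mu_m$, with $\hat w=w(D^L,\hat V)$. Its confidence interval is
$$\mathrm{CI}_N=\hat\mu_A-N^{-1/2}\hat w^{\mathrm T}D^L\pm N^{-1/2}t_*\hat v,$$
where $t_*$ is a normal quantile. The DFIC subtracts from $(D_m^L)^2$ its estimated variance $\hat V_{mm}-2\hat V_{mM}+\hat V_{MM}$ and adds $\hat V_{mm}$. It therefore selects the model minimizing
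$$(D^L_m)^2-2\hat s_m,\qquad \hat s_m=\hat V_{MM}-\hat V_{mM}.$$
We denote the selected estimator by $\hat\mu_S$.

With $Z_N=\sqrt N(\hat\mu_M-\mu)$, the error of DFFMA decomposes as
$$\sqrt N(\hat\mu_A-\mu)=Z_N+\rho(D^L,\hat V)+\hat w^{\mathrm T}(D^P-D^L).\tag{2.1}$$
The last term is the price of the shortcut.

### 2.3 Assumptions

**Assumption 1.** *The law of $(h,\varepsilon)$ does not depend on $\theta$ or $N$. Moreover, $E(\varepsilon\mid h)=0$, $E\|h\|^4<\infty$, $E(\varepsilon^2\|h\|^2)<\infty$, and $Q$ and $\Omega$ are positive definite.*

**Assumption 2.** *$c_x\neq0$, and no nonzero symmetric matrix $T$ satisfies $h^{\mathrm T}Th=0$ almost surely.*

**Assumption 3.** *$h\sim\mathcal N(0,Q)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ are independent and nondegenerate, $c_x\ne0$, and the vectors $P_1c,\dots,P_Mc$ are distinct.*

Assumption 1 allows heteroscedasticity. Under it the sample matrices are invertible with probability tending to one, and estimators may be defined arbitrarily otherwise. The second part of Assumption 2 holds if the covariates other than an intercept have a joint density. Assumption 3 implies the other two, and its conditions on $c$ hold for almost every $c$.

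## 3. The risk of DFIC and DFFMA

### 3.1 Fixed coefficients

Put $a_m=P_mc$ and $f_m=(I-P_mQ)\theta$, so that $h^{\mathrm T}f_m$ is the part of the regression function missed by model $m$. Consider the unbiased combinations of smallest nominal variance,
$$\min\{w^{\mathrm T}Vw:\ w\in\mathcal W,\ w^{\mathrm T}b=0\}.\tag{3.1}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $n,K\to\infty$, and $\theta$ is fixed with $b_m\ne0$ for all $m<M$.*

*(i) $P(\hat\mu_S=\hat\mu_M)\to1$. If $b_1,\dots,b_{M-1}$ have the same sign, then also $\sqrt N(\hat\mu_A-\hat\mu_M)\to0$ in probability.*

*(ii) Suppose that the minimum in (3.1) is less than $v^2$. This is automatic if the errors are homoscedastic and both signs occur among the $b_m$. Then, for some $\epsilon>0$,*
$$\liminf P(\sqrt n\,|\hat\mu_A-\mu|>\epsilon)>0 .$$

*(iii) If in addition (3.1) has a unique minimizer $w^\circ$, as it does for nested candidates with distinct $a_m$, then*
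$$\sqrt n(\hat\mu_A-\mu)\xrightarrow{d}\mathcal N(0,\tau^2),\qquad \tau^2=\operatorname{var}\Big\{\sum_mw^\circ_m(h^{\mathrm T}a_m)(h^{\mathrm T}f_m)\Big\}>0,$$
*and $P(\mu\in\mathrm{CI}_N)\to0$.*

DFFMA combines badly biased models so that their biases cancel on the first machine. On the pooled data they cancel only to order $n^{-1/2}$, and this remainder dominates the error.

The sign condition in (i) is restrictive. Take a nested chain that adds $q$ covariates one at a time, and draw the increments $b_m-b_{m+1}$ independently from a continuous symmetric law. By the theorem of Sparre Andersen (1953), the biases share a sign with probability $2\binom{2q}{q}4^{-q}$. This is about $0.35$ for $q=10$, and it tends to zero as $q$ grows.

### 3.2 Worst-case risk

For a fixed $L>0$, define
$$\mathcal R(\hat\mu)=\sup_{\beta,\ \|\gamma\|\le L}N\,E(\hat\mu-\mu)^2 ,$$
and let $\ell$ be the largest number of covariates omitted by a candidate. The full-model estimator has $\mathcal R\asymp1$.

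**Theorem 2.** *Suppose that Assumption 3 holds and $n,K\to\infty$, with $K\le n^\alpha$ for some fixed $\alpha$. Then the worst-case risks have the following exact orders.*

| Candidate family | $\mathcal R(\hat\mu_S)$ | $\mathcal R(\hat\mu_A)$ |
|---|---|---|
| $M=2,\ \ell=1$ | $1$ | $1$ |
| $M=2,\ \ell\ge2$ | $\sqrt K$ | $\sqrt K$ |
| $M\ge3,\ \ell=1$ | $1$ | $K$ |
| $M\ge3,\ \ell\ge2$ | $\sqrt K$ | $K$ |

A submodel with bias of order $n^{-1/2}$ has normalized loss of order $K$. Selection accepts it only when its estimated bias happens to fall in a window of width $N^{-1/2}$, which has probability of order $K^{-1/2}$. Averaging needs no such accident, because two submodels suffice to make the estimated bias zero.

### 3.3 Other choices of weights

One may ask whether a better criterion could use the same inputs.

**Theorem 3.** *Suppose that Assumption 3 holds, $n,K\to\infty$, and every submodel omits a nonzero coordinate of the fixed vector $\theta$. Let $\check w\in\mathcal W$ be any function of $\hat\theta$ and the data on the first machine. If*
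$$\sup_{\|Q'-Q\|\le n^{-1/2}}N\,E_{\theta,Q'}\Big(\sum_m\check w_m\hat\mu_m-\mu\Big)^2=o(K),$$
*then $\check w_M\to1$ in probability under $(\theta,Q)$.*

Theorem 3 applies even when some $b_m=0$, that is, when a submodel is wrong but unbiased for the focus. Such submodels are a main motivation for focused criteria. No rule of this form can keep weight on their pooled fits without incurring a risk of order $K$ along a subsequence.

## 4. Matched estimators

Decomposition (2.1) suggests using the same discrepancies in the criterion and in the estimator. There are two ways to do so:
$$\tilde\mu_P=\hat\mu_M+N^{-1/2}\rho(D^P,\hat V),\qquad \tilde\mu_L=\hat\mu_M+N^{-1/2}\rho(D^L,\hat V).$$
The first averages the transmitted fits and estimates their biases by differences, as in Jullum and Hjort (2017). The second averages approximate submodel fits obtained by projecting $\hat\theta$, a device used by Lawless and Singhal (1978) and, for distributed data, by Zhu et al. (2021). It needs only $\hat\theta$ and the first machine. By Lemma 1, both satisfy
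$$|\tilde\mu-\hat\mu_M|\le \frac{\hat v}{2\sqrt N}.\tag{4.1}$$

We first bound the risk in the normal limit experiment.

**Theorem 4.** *Let $X\sim\mathcal N(\lambda,V)$ in $\mathbb R^M$, where $\lambda_M=0$ and $v^2=V_{MM}>0$, and $M$, $\lambda$ and $V$ are otherwise arbitrary. Then $\Lambda=X_M+\rho(X-X_M\mathbf 1,V)$ satisfies*
$$0.419\,v^2\le E\Lambda^2\le\tfrac{11}{8}\,v^2 .$$

For two models with $V_{11}=0$, the rule reduces to the estimator $Y^3/(1+Y^2)$ of the mean of a unit-variance normal $Y$ (see Magnus, 2002). By numerical integration its risk is about $0.467$ at zero and about $1.25$ at its worst. Hence no enlargement of the candidate family can move either figure outward by much more than ten percent.

**Theorem 5.** *Suppose that Assumption 1 holds and $n\to\infty$, with any $K\ge1$. Let $\tilde\mu$ be $\tilde\mu_P$ or $\tilde\mu_L$.*

*(i) If $\sqrt K\|\gamma\|\to0$, then $\sqrt N(\tilde\mu-\hat\mu_A)\to0$ in probability. This includes the local framework $\gamma=\delta/\sqrt N$.*

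*(ii) For every $T<\infty$,*
$$\limsup\ \sup_{\theta\in\mathbb R^d}E\min\{N(\tilde\mu-\mu)^2,T\}\le\tfrac{11}8v^2 .$$

*(iii) Under Assumption 3, $N\,E(\tilde\mu-\mu)^2$ lies between $0.419v^2-o(1)$ and $\frac{11}8v^2+o(1)$, uniformly in $\theta\in\mathbb R^d$.*

ZCX conclude by asking how the cost of transmitting all candidate fits might be reduced. Theorem 5 shows that no submodel need be transmitted at all: $\tilde\mu_L$ has the local limit of DFFMA and, unlike DFFMA, uniformly bounded asymptotic risk.

For either matched estimator, subtracting the estimated bias as in $\mathrm{CI}_N$ gives exactly the full-model Wald interval (compare Wang and Zhou, 2013). Its coverage does not depend on $\theta$.

## 5. An example

Let $h=(x,z_1,z_2)^{\mathrm T}\sim\mathcal N(0,I_3)$ and let $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $h$. Take $\mu=\beta+\gamma_1+\gamma_2$ and $\gamma=(2g,-g)^{\mathrm T}$ with $g\ne0$. The candidates are $\{x\}$, $\{x,z_1\}$ and the full model, so $b=(-g,g,0)^{\mathrm T}$ and $v^2=3\sigma^2$.

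The unbiased weights are $(t,t,1-2t)$ for $0\le t\le1/2$. Their nominal variance $\sigma^2\{1+(1-t)^2+(1-2t)^2\}$ decreases in $t$, so $w^\circ=(1/2,1/2,0)$ and
$$\tau^2=g^2\operatorname{var}(xz_1-xz_2-z_1z_2/2)=9g^2/4 .$$
Least squares on the first machine alone has limiting variance $3\sigma^2$ on the same $\sqrt n$ scale. When $g^2>4\sigma^2/3$, DFFMA with $K$ machines is therefore asymptotically worse than discarding $K-1$ of them.

## 6. Conclusion remarks

One machine is enough for the variances in a focused criterion. It is not enough for the biases of fits computed from all machines, and averaging is more sensitive to this than selection. The matched estimators remove the loss without additional communication. We have not determined the best upper constant in Theorem 4, which lies between about $1.25$ and $11/8$. Growing dimension, and the $\sqrt K$ law for non-Gaussian designs, also remain open.

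## Supplementary Material

### S1. Preliminaries

**Lemma 1.** *Let $w$ and $w'$ be minimizers for $(D,V)$ and $(D',V')$, and put $\rho=w^{\mathrm T}D$ and $\rho'=w'^{\mathrm T}D'$. Then*
$$\rho^2\le w^{\mathrm T}V(e_M-w)\le V_{MM}/4,\tag{S.1}$$
$$(\rho-\rho')^2+(w-w')^{\mathrm T}V(w-w')\le(D-D')^{\mathrm T}(\rho w'-\rho'w)+w'^{\mathrm T}(V'-V)(w-w'),\tag{S.2}$$
$$(\rho-\rho')^2\le\tfrac12\big(V_{MM}^{1/2}+V_{MM}'^{1/2}\big)\|D-D'\|_\infty+2\max_{m,l}|V_{ml}-V'_{ml}|.\tag{S.3}$$

*Proof.* Optimality of $w$ gives
$$\rho D^{\mathrm T}(u-w)+w^{\mathrm T}V(u-w)\ge0\quad\text{for all }u\in\mathcal W.$$
Taking $u=e_M$ gives the first inequality in (S.1). With $t^2=w^{\mathrm T}Vw$, the middle term of (S.1) is at most $tV_{MM}^{1/2}-t^2\le V_{MM}/4$.

Next take $u=w'$ and add the corresponding inequality for $w'$ tested at $w$. Substituting $D^{\mathrm T}w'=\rho'+(D-D')^{\mathrm T}w'$ and $D'^{\mathrm T}w=\rho-(D-D')^{\mathrm T}w$ gives (S.2). Inequality (S.3) follows from (S.1) and (S.2). ∎

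Let $P_0$ correspond to the model with core covariates only, whether or not it is a candidate. Put
$$a_0=P_0c,\qquad u_m=Q^{-1}c-a_m,\qquad R_m=f_m^{\mathrm T}Qf_m .$$
From $P_mQP_m=P_m$ and $P_mQP_0=P_0$ we obtain
$$b_m=-c^{\mathrm T}f_m=-u_m^{\mathrm T}Q\theta,\qquad u_m^{\mathrm T}c=u_m^{\mathrm T}Qu_m,$$
$$a_m^{\mathrm T}Qf_m=a_0^{\mathrm T}Qf_m=0,\qquad \theta^{\mathrm T}Qf_m=R_m .$$
Also $R_m>0$ exactly when model $m$ omits a nonzero coefficient.

The derivative of $A\mapsto B_m(A,\theta)$ at $Q$ in a symmetric direction $\dot A$ is $a_m^{\mathrm T}\dot Af_m$. For the direction $F=Q(a_0\theta^{\mathrm T}+\theta a_0^{\mathrm T})Q$, the identities above give
$$a_m^{\mathrm T}Ff_m=\nu R_m,\qquad \nu=c^{\mathrm T}P_0c,\tag{S.4}$$
and $\nu>0$ when $c_x\ne0$. Thus a single perturbation of the design raises the biases of all misspecified models at once.

Under Assumption 1, $\hat V\to V$ in probability. Neither $\hat V$ nor $\hat\theta-\theta$ depends on $\theta$.

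### S2. Proof of Theorem 1

Put $\hat b=D^L/\sqrt N$ and $\eta_{n,m}=a_m^{\mathrm T}\sqrt n(\hat Q_1-Q)f_m$. By the delta method and $K\to\infty$,
$$D^P/\sqrt N=b+O_p(N^{-1/2}),\qquad \hat b=b+n^{-1/2}\eta_n+o_p(n^{-1/2}).$$
Moreover $\eta_n\xrightarrow{d}\eta$, a centered normal vector with the covariance of the variables $(h^{\mathrm T}a_m)(h^{\mathrm T}f_m)$. By (2.1) and (S.1),
$$K^{-1/2}\hat w^{\mathrm T}(D^P-D^L)=-\hat w^{\mathrm T}\eta_n+o_p(1),\qquad \sqrt n(\hat\mu_A-\mu)=-\hat w^{\mathrm T}\eta_n+o_p(1).\tag{S.5}$$

(i) Since $|D_m^L|\to\infty$ in probability for $m<M$, DFIC selects the full model with probability tending to one.

If the signs agree, then $|\hat w^{\mathrm T}\hat b|\le\hat v/(2\sqrt N)$ forces $1-\hat w_M=O_p(N^{-1/2})$. The first inequality in (S.1) then gives $\rho(D^L,\hat V)=o_p(1)$. Also $\hat w^{\mathrm T}(D^P-D^L)=O_p(N^{-1/2}K^{1/2})=o_p(1)$. The claim follows from (2.1).

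(ii) Under homoscedasticity, $s_m=V_{MM}-V_{mM}=\sigma^2u_m^{\mathrm T}Qu_m$, which is positive when $b_m\ne0$. If both signs occur, there is a $w\in\mathcal W$ with $w_M=0$ and $w^{\mathrm T}b=0$. Along the segment from $e_M$ to $w$, the nominal variance has initial derivative $-2\sum_m w_ms_m<0$. This proves the sufficient condition.

Now let $\mathcal W^\circ$ be the compact set of minimizers of (3.1). It does not contain $e_M$, so both signs occur among the $b_m$.

Fix $w^\circ\in\mathcal W^\circ$. We have $w^{\circ\mathrm T}\hat b=o_p(1)$. Mixing $w^\circ$ with an $o_p(1)$ multiple of a vertex of the opposite sign therefore gives, with probability tending to one, a weight $\bar w$ with $\bar w^{\mathrm T}\hat b=0$. Hence
$$\hat w^{\mathrm T}\hat V\hat w\le\bar w^{\mathrm T}\hat V\bar w=w^{\circ\mathrm T}Vw^\circ+o_p(1).$$
By (S.1), also $\hat w^{\mathrm T}b=o_p(1)$. Compactness yields $\operatorname{dist}(\hat w,\mathcal W^\circ)\to0$ in probability.

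We claim that $R=(R_1,\dots,R_M)^{\mathrm T}$ belongs to the support of $\eta$. Suppose that $\operatorname{var}(k^{\mathrm T}\eta)=0$, and let $T$ be the symmetric part of $\sum_m k_ma_mf_m^{\mathrm T}$. Then $h^{\mathrm T}Th$ has mean and variance zero, so $T=0$ by Assumption 2. By (S.4), $\nu k^{\mathrm T}R=\operatorname{tr}(TF)=0$. Thus $R$ is orthogonal to the null space of the covariance of $\eta$, which proves the claim.

Since $R_m>0$ for $m<M$, there is an $\epsilon>0$ with $w^{\mathrm T}R\ge3\epsilon$ on $\mathcal W^\circ$. The event $\|\eta-R\|_\infty<\epsilon$ has positive probability, and on it $w^{\mathrm T}\eta>2\epsilon$ for all $w\in\mathcal W^\circ$. Now (S.5) gives the assertion.

(iii) Here $\hat w\to w^\circ$ in probability, so (S.5) gives the normal limit. Since $w^{\circ\mathrm T}R>0$, the claim in (ii) gives $\tau^2>0$.

The interval covers $\mu$ exactly when $|Z_N+\hat w^{\mathrm T}(D^P-D^L)|\le t_*\hat v$. By (S.5), the left side diverges in probability.

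Finally, for nested candidates with distinct $a_m$, the successive differences of the $a_m$ are nonzero and $Q$-orthogonal. So the $a_m$ are affinely independent, and $w^{\mathrm T}Vw$ is strictly convex on $\mathcal W$. ∎

### S3. Proof of Theorem 2

Below, $C$ and $C'$ denote positive constants that do not depend on $n$, $K$ or $\theta$ with $\|\gamma\|\le L$. Put $\lambda_m=\sqrt Nb_m$. We write $\hat w$ for the weights of either procedure, so that $\hat w$ is a vertex for DFIC.

*Step 1: reduction to the bias.* The variable $h^{\mathrm T}f_m\sim\mathcal N(0,R_m)$ is independent of $S_m^{\mathrm T}h$. Given the covariates of model $m$, the variable $\sqrt N(\hat\mu_m-\mu)-\lambda_m$ is therefore centered normal with variance $(\sigma^2+R_m)c^{\mathrm T}P_m(\hat Q)c$. This variance has bounded expectation. Hence, for any random weights,
$$\Big|\Big\{N E\Big(\sum_m\hat w_m\hat\mu_m-\mu\Big)^2\Big\}^{1/2}-J^{1/2}\Big|\le C,\qquad J=E(\hat w^{\mathrm T}\lambda)^2 .\tag{S.6}$$

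Decompose $D^L_m=\lambda_m+g_m+\zeta_m$, where
$$g_m=\sqrt N\{B_m(\hat Q_1,\theta)-b_m\}=\sqrt Nc^{\mathrm T}P_m(\hat Q_1)\hat Q_1f_m,\qquad \zeta_m=B_m\big(\hat Q_1,\sqrt N(\hat\theta-\theta)\big).$$
Given the covariates of model $m$ on the first machine,
$$g_m\sim\mathcal N(0,KR_m\hat\kappa_m),\qquad \hat\kappa_m=c^{\mathrm T}P_m(\hat Q_1)c .\tag{S.7}$$
Here $E\hat\kappa_m\le C$ and $\hat\kappa_m\to c^{\mathrm T}P_mc\ge\nu$ in probability. Also $\sqrt N(\hat\theta-\theta)=\sigma\hat Q^{-1/2}\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of all covariates.

Let $\mathcal G$ be the event that $\hat Q$, $\hat Q_1$ and $\hat\Omega_1$ are within a small constant $\epsilon_0$ of their limits. All moments of the data are finite, so $P(\mathcal G^c)=O(n^{-k})$ for every $k$. Since $(\hat w^{\mathrm T}\lambda)^2\le CN\le Cn^{1+\alpha}$, the complement contributes $o(1)$ to $J$. On $\mathcal G$ we have $|\zeta_m|\le C\|\xi\|$ and $\hat v+|\hat s_m|\le C$.

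*Step 2: upper bounds.* For averaging, (S.1) gives $|\hat w^{\mathrm T}\lambda|\le C+\|g\|_\infty+C\|\xi\|$ on $\mathcal G$. Hence $J\le CK$.

Under selection, $\hat w_m\le1\{(D_m^L)^2\le2\hat s_m\}$. Under averaging with $M=2$, $\hat w_1$ is the truncation to $[0,1]$ of
$$\frac{\hat s_1}{(D^L_1)^2+\hat V_{11}-2\hat V_{12}+\hat V_{22}}.\tag{S.8}$$
In both cases $J=\sum_{m<M}\lambda_m^2E\hat w_m^2$. On $\mathcal G$, the inequality $1+a^2\le2\{1+(a+\zeta)^2\}(1+\zeta^2)$ gives
$$\hat w_m\le\frac{C}{1+(D^L_m)^2}\le\frac{C(1+\|\xi\|^2)}{1+(\lambda_m+g_m)^2}.\tag{S.9}$$

For $G\sim\mathcal N(0,\varsigma^2)$ and any real $t$,
$$t^2E\{1+(t+G)^2\}^{-2}\le1+C\varsigma .$$
Indeed, the part $|t+G|\ge|t|/2$ contributes at most $t^2/(1+t^2/4)^2\le1$. On the rest, the density of $G$ is at most $\varsigma^{-1}\phi(t/2\varsigma)$, so the contribution is at most $(\pi/2)t^2\varsigma^{-1}\phi(t/2\varsigma)\le C\varsigma$. Combining this with (S.7), (S.9) and the independence of $\xi$ gives $J\le C\sqrt K$.

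If model $m$ omits only $\gamma_j$, then $B_m(A,\theta)=\gamma_jk(A)$ for a continuous function $k$, and $k(Q)\ne0$ because $u_m\neq0$. For small $\epsilon_0$ we then have $|\lambda_m+g_m|\ge|\lambda_m|/2$ on $\mathcal G$. So (S.9) gives $J\le C$ when $\ell=1$, for selection and for averaging with $M=2$.

*Step 3: lower bounds of orders $1$ and $K$.* The vectors $u_m$, $m<M$, are nonzero and distinct. They are pairwise non-proportional, because $u_l=tu_m$ and $u^{\mathrm T}c=u^{\mathrm T}Qu$ for both vectors imply $t=t^2$. Hence the sets $\{b_m=0\}$ are distinct hyperplanes in the space of $\gamma$.

Take $\gamma$ off these hyperplanes, with $\|\gamma\|\le L$. Theorem 1(i) and Fatou's lemma give $\liminf\mathcal R\ge v^2$ for selection, and for averaging with $M=2$. If $M\ge3$, we can also arrange that $b_1b_2<0$. Theorem 1(ii) then gives $\mathcal R(\hat\mu_A)\ge C'K$.

*Step 4: lower bound of order $\sqrt K$.* Let model $m$ omit at least two covariates, so that $\{R_m=0\}$ has codimension at least two. We can choose $\theta^*$ with $\|\gamma^*\|\le L/2$ at which $b_m=0$, $R_m>0$, and $b_l\neq0$ for every other submodel $l$. Take $\theta=\theta^*+O(n^{-1/2})$ such that $b_m=n^{-1/2}$, that is, $\lambda_m=\sqrt K$.

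For a small fixed $\epsilon>0$, let
$$\mathcal E=\{|\lambda_m+g_m|\le\epsilon,\ \|\xi\|\le\epsilon\}.$$
By (S.7) and the independence of $\xi$, $P(\mathcal E)\ge C'/\sqrt K$. Since $P(\mathcal G^c)=o(K^{-1/2})$, a bound of the same order holds for $\mathcal E\cap\mathcal G$.

If $\epsilon$ and $\epsilon_0$ are small and $n$ is large, then on $\mathcal E\cap\mathcal G$ we have $(D^L_m)^2\le s_m/2\le\hat s_m$, while $|D_l^L|\ge C'\sqrt N$ for the other submodels. So DFIC selects model $m$. For averaging with $M=2$, (S.8) gives $\hat w_m\ge C'$. In either case $J\ge C'K\cdot K^{-1/2}$, and (S.6) completes the proof. ∎

### S4. Proof of Theorem 3

Put $Q_\pm=Q\pm n^{-1/2}F/\|F\|$, and let $b^\pm$ be the bias vectors under $Q_\pm$. By (S.4), $\sqrt n(b^+_m-b^-_m)\ge C'>0$ for all $m<M$ and large $n$. The bound (S.6) holds uniformly for design covariances near $Q$. The hypothesis therefore gives $\sqrt n\,\check w^{\mathrm T}b^\pm\to0$ in probability under $Q_\pm$, respectively.

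Condition on the first machine's data and on all covariates. Then $\sqrt N(\hat\theta-\theta)$ is normal, with mean $O_p(K^{-1/2})$ and covariance
$$\sigma^2\hat Q^{-1}(\hat Q-\hat Q_1/K)\hat Q^{-1}\to\sigma^2Q^{-1}$$
in probability, under each of $Q$, $Q_+$ and $Q_-$. In each case, the joint law of the first machine's data and $\sqrt N(\hat\theta-\theta)$ is thus within $o(1)$ in total variation of the product of the first marginal with $\mathcal N(0,\sigma^2Q^{-1})$.

The three first marginals are mutually contiguous, being $n^{-1/2}$-local alternatives in a regular parametric model (van der Vaart, 1998, Chapters 6 and 7). So both convergences also hold under $Q$. Subtracting them gives
$$C'(1-\check w_M)\le\sqrt n\,\check w^{\mathrm T}(b^+-b^-)\to0$$
in probability. ∎

### S5. Proof of Theorem 4

By scaling, let $v=1$, and put $Z=X_M$. Write $X_m=\lambda_m+V_{mM}Z+Y_m$, where $Y$ is independent of $Z$, and condition on $Y$. On $\{Z=z\}$ the discrepancy vector is $D(z)=D(0)-z\mathbf s$, with $\mathbf s_m=1-V_{mM}$. Write $\rho(z)=\rho(D(z),V)$.

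*Step 1: a slope inequality.* Let $w$ and $w'$ be minimizers at $z$ and $z+t$, where $t>0$. Put
$$s=w^{\mathrm T}\mathbf s,\quad s'=w'^{\mathrm T}\mathbf s,\quad \rho=\rho(z),\quad \Delta=\rho(z+t)-\rho,\quad k^2=(w-w')^{\mathrm T}V(w-w').$$
By the Cauchy–Schwarz inequality, $|s'-s|\le k$ and $w^{\mathrm T}Vw\ge(1-s)^2$. Thus (S.1) gives $\rho^2\le s(1-s)$, so that $0\le s\le1$ and $s^2+\rho^2\le s$.

Inequality (S.2) reads $\Delta^2+k^2\le t\{\rho(s'-s)-s\Delta\}$. Therefore
$$\Delta^2+ts\Delta\le t|\rho|k-k^2\le t^2\rho^2/4,$$
and completing the square gives $|\Delta/t+s/2|\le\sqrt s/2$. Since $(\sqrt s-s)/2\le1/8$,
$$-1\le\frac{\rho(z+t)-\rho(z)}t\le\frac18,\qquad|\rho(z)|\le\frac12 .\tag{S.10}$$

*Step 2: an envelope.* By (S.10), the function $\Lambda(z)=z+\rho(z)$ is continuous and nondecreasing, and it has a zero $z_0\in[-1/2,1/2]$. Let $\psi(u)$ be $u/8$ truncated to $[-1/2,1/2]$. For $z\ge z_0$, (S.10) and $\rho(z_0)=-z_0$ give
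$$0\le\Lambda(z)\le z+\psi(z-9z_0).$$
The reversed inequalities hold for $z\le z_0$. With $U=Z-9z_0$, the identity of Stein (1981) yields
$$E(\Lambda^2\mid Y)\le E\{Z+\psi(U)\}^2=1+E\{\psi(U)^2+2\psi'(U)\}=\frac54+\frac1{64}E\big(U^21\{|U|\le4\}\big),$$
where the expectations on the right are over $Z$ only.

*Step 3: the last expectation is less than $8$.* By symmetry, let $U\sim\mathcal N(t,1)$ with $t\ge0$. If $t\le2$, then $EU^2\le5$.

If $t>2$, the range $U<0$ contributes at most $E(Z-2)_+^2<0.01$. For $u>0$, concavity of the logarithm gives $u^2\le16e^{(u-4)/2}$. The range $0\le U\le4$ therefore contributes at most
$$16e^{-1/8}e^{-r/2}\Phi(r),\qquad r=7/2-t .$$
The function $e^{-r/2}\Phi(r)$ increases on $r\le0$. On $r\ge0$ it is at most $e^{-r/2}(0.5+0.4r)\le0.8e^{-3/8}<0.55$. The total is less than $7.8$, which proves $E\Lambda^2\le11/8$.

For the lower bound, $|\Lambda|\ge(|Z|-1/2)_+$, and
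$$E(|Z|-1/2)_+^2=\tfrac52\{1-\Phi(1/2)\}-\phi(1/2)>0.419 .\qquad ∎$$

### S6. Proof of Theorem 5

(i) Since $B_m(A,t)$ is smooth in $A$ and involves only auxiliary coordinates of $t$,
$$\|D^P-D^L\|=O_p(n^{-1/2})\sqrt N\|\hat\gamma\|=O_p(\sqrt K\|\gamma\|+n^{-1/2})=o_p(1).$$
Now (2.1) gives the claim for $\tilde\mu_L$, and (S.3) transfers it to $\tilde\mu_P$.

(ii) Let $\bar Q$ be $\hat Q$ or $\hat Q_1$, according to the estimator, and put $U_N=\sqrt N(\hat\theta-\theta)$. The discrepancy vector is $\bar\lambda+B(\bar Q,U_N)$, where $B=(B_1,\dots,B_M)^{\mathrm T}$ and $\bar\lambda=\sqrt NB(\bar Q,\theta)$ is a function of the covariates. By (S.3),
$$\sqrt N(\tilde\mu-\mu)=c^{\mathrm T}U_N+\rho\{\bar\lambda+B(Q,U_N),V\}+o_p(1),$$
and the remainder is bounded by an $o_p(1)$ variable that does not depend on $\theta$.

Given the covariates, $U_N$ converges weakly, in probability, to $U\sim\mathcal N(0,Q^{-1}\Omega Q^{-1})$. Indeed, the conditional covariance converges by the law of large numbers, and the conditional Lindeberg sum tends to zero in mean because $E\|h\varepsilon\|^2<\infty$.

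By (S.3), the functions
$$u\mapsto\min\big\{[c^{\mathrm T}u+\rho\{\lambda+B(Q,u),V\}]^2,\ T\big\},\qquad\lambda\in\mathbb R^M,\ \lambda_M=0,$$
are uniformly bounded and equicontinuous. Their conditional expectations at $U_N$ therefore approach their expectations at $U$, in probability and uniformly in $\lambda$.

The vector with coordinates $X_m=\lambda_m+c^{\mathrm T}P_mQU$ has law $\mathcal N(\lambda,V)$. It satisfies $X_M=c^{\mathrm T}U$ and $X-X_M\mathbf 1=\lambda+B(Q,U)$. Theorem 4 and bounded convergence prove (ii).

(iii) By (4.1),
$$(|Z_N|-\hat v/2)_+\le\sqrt N|\tilde\mu-\mu|\le|Z_N|+\hat v/2,$$
and neither bound depends on $\theta$. Under Assumption 3, $Z_N$ and $\hat v$ have bounded fourth moments for large $n$, by the moments of inverse Wishart matrices. Uniform integrability then removes the truncation in (ii). The lower bound follows from Fatou's lemma and the last display of Section S5. ∎
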